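# THE COST OF LARGE STEP SIZES IN THE HYBRID METHOD FOR FORWARD-BACKWARD MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $\alpha$-inverse-strongly-monotone operator and $B$ a maximal monotone operator on an infinite-dimensional real Hilbert space, with $(A+B)^{-1}0\neq\emptyset$. Nakajo, Shimoji and Takahashi proved strong convergence of the hybrid method for $T=(I+\lambda B)^{-1}(I-\lambda A)$ when $\lambda\le2\alpha$. We show that for every $\lambda\ge4\alpha$, finitely many evaluations of $T$ yield a mapping for which the hybrid method converges strongly to a zero of $A+B$. Among deterministic rules which evaluate only $T$, the least worst-case number of evaluations per step is $\exp\big(\frac{\pi^2}{4}\sqrt{\lambda/\alpha}\big)$ up to absolute constant factors. For variational inequalities, a number polynomial in $\lambda/\alpha$ is enough.

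## 1. Introduction

In what follows, $H$ is a real Hilbert space, $(\cdot,\cdot)$ is its inner product, and $F(T)$ is the fixed point set of a mapping $T$. Let $C\subset H$ be nonempty, closed and convex, and consider the hybrid method

$$(1)\qquad\begin{cases}x_0\in C,\\ y_n=T_nx_n,\\ C_n=\{z\in C\mid\|y_n-z\|^2\le\|x_n-z\|^2-a_n\|x_n-y_n\|^2\},\\ Q_n=\{z\in C\mid(x_n-z,x_0-x_n)\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}(x_0).\end{cases}$$

The case $a_n=1$ is due to Haugazeau [9] and Bauschke and Combettes [3], and the case $a_n=0$ to Nakajo and Takahashi [14]. Nakajo, Shimoji and Takahashi [13] unified the two. Their basic hypothesis is that $\liminf a_n>-1$ and that $V=T_n$ satisfies, with $a=a_n$,

$$\|Vx-z\|^2\le\|x-z\|^2-a\|x-Vx\|^2\qquad(x\in C,\ z\in F(V)).\tag{2}$$

As an application [13, Theorem 3.6], they obtained strong convergence for $T_n=J^B_{\lambda_n}(I-\lambda_nA)$. Here $A$ is $\alpha$-inverse-strongly-monotone, $B$ is maximal monotone, $J^B_\lambda=(I+\lambda B)^{-1}$, $\sum\lambda_n^2=\infty$ and $0<\lambda_n\le2\alpha$. They also treated variational inequalities under the same bound [13, Theorem 3.7].

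How far can the bound $2\alpha$ be raised? Put $\kappa=\lambda/\alpha$. The computation in [13, Lemma 2.3] shows that $T=J_\lambda^B(I-\lambda A)$ satisfies (2) with $a=1-\kappa/2$ for every $\lambda>0$. Thus $a>-1$ exactly when $\kappa<4$. This is the range later obtained for the relaxed forward-backward iteration by Latafat and Patrinos [12], Giselsson [8] and Bartz, Dao and Phan [2]. One can go slightly further by evaluating $T$ several times per step. Indeed, $I-T$ is $\kappa$-Lipschitz and $(\kappa/4-1)$-cohypomonotone, so the method of Alacaoglu, Kim and Wright [1] applies for $\kappa<2+2\sqrt2$. We know of no earlier result which covers all $\kappa$, for general $A$ and $B$, with evaluations of $T$ alone.

To state the problem precisely, let $\mathcal T_\kappa$ be the class of mappings $J^B_\lambda(I-\lambda A)$ such that $\lambda>0$, $A:H\to H$ is $(\lambda/\kappa)$-inverse-strongly-monotone, $B$ is maximal monotone and $(A+B)^{-1}0\ne\emptyset$. An *$m$-step rule* consists of arbitrary mappings $\phi_i:H^{i+1}\to H$ $(0\le i\le m)$, which may depend on $\kappa$ but not on $T$. It defines a mapping $V_T$ by

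$$u_i=\phi_i(x,Tu_0,\dots,Tu_{i-1})\quad(0\le i\le m),\qquad V_Tx=u_m.$$

Relaxations, Ishikawa steps and W-mappings generated by copies of $T$ are examples. A rule is *admissible* if, for every $T\in\mathcal T_\kappa$, we have $F(V_T)=F(T)$ and $V_T$ satisfies (2) on $H$ with some $a>-1$. Let $m(\kappa)$ be the least $m$ for which an admissible rule exists. Then $m(\kappa)=1$ for $\kappa<4$.

We prove that, if $H$ is infinite-dimensional, there are absolute constants $\gamma_1,\gamma_2>0$ such that

$$\gamma_1e^{\pi^2\sqrt\kappa/4}\le m(\kappa)\le\gamma_2e^{\pi^2\sqrt\kappa/4}\qquad(\kappa\ge4).$$

The rule giving the upper bound removes the restriction $\lambda_n\le2\alpha$ from [13, Theorem 3.6] altogether (Theorem 3.2). The lower bound comes from affine examples (Theorem 4.1), so the affine and nonlinear problems have the same order of cost. For variational inequalities, $O(\kappa^2\log\kappa)$ evaluations suffice (Theorem 3.3). As in (1), the problem is accessed only through the mapping $T$. The lower bound does not apply to methods which change $\lambda$, or which evaluate $A$ and $J^B_\lambda$ separately.

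Several tools are borrowed. Conformal mappings were used to design linear iterations by Niethammer and Varga [16]. Our energy estimate uses a multiplier of Zames–Falb type [19], with exponential weights as in [5]. The correction step follows Solodov and Svaiter [18], with averaging as in [6]. Products of discs describe compositions of operators in [10]. The rotation argument for lower bounds goes back to Nemirovsky [15]; see also [17].

## 2. Preliminaries and Lemmas

An operator $A$ is $\alpha$-inverse-strongly-monotone if $(x-y,Ax-Ay)\ge\alpha\|Ax-Ay\|^2$ for all $x,y$ in its domain, that is, if $I-2\alpha A$ is nonexpansive. We use the following facts from [4]. If $B$ is maximal monotone, then $J_\lambda^B$ is defined on $H$ and firmly nonexpansive, and the graph of $B$ is sequentially closed for the product of the weak and strong topologies. If $A:H\to H$ is monotone and continuous, then $A+B$ is maximal monotone and $F(J^B_\lambda(I-\lambda A))=(A+B)^{-1}0$. We write $P\lesssim P'$ if $P\le\gamma P'$ with an absolute constant $\gamma$.

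The first lemma is the usual argument for the hybrid method [3, 13].

**Lemma 2.1.** *Let $F\subset C$ be nonempty, closed and convex. Let $T_n:C\to H$ satisfy $\|T_nx-z\|\le\|x-z\|$ for $x\in C$ and $z\in F$. Then the sequence (1) with $a_n=0$ is well defined and bounded, and $\sum\|x_n-y_n\|^2<\infty$. If one weak cluster point of $\{x_n\}$ lies in $F$, then $x_n\to z_0=P_F(x_0)$.*

*Proof.* We have $F\subset C_n$, and $F\subset Q_n$ by induction. Every $p\in Q_n$ satisfies
$$\|p-x_n\|^2\le\|p-x_0\|^2-\|x_n-x_0\|^2.$$
Taking $p=z_0$ and $p=x_{n+1}$, we see that $\|x_n-x_0\|$ increases to some $r\le\|z_0-x_0\|$ and that $\sum\|x_{n+1}-x_n\|^2<\infty$. Since $x_{n+1}\in C_n$, we have $\|x_n-y_n\|\le2\|x_{n+1}-x_n\|$. A weak cluster point in $F$ forces $r=\|z_0-x_0\|$, and then the choice $p=z_0$ gives $x_n\to z_0$. ∎

From now on $\kappa\ge4$, and

$$c=\frac\kappa2-1,\qquad\beta=1-\frac1\kappa,\qquad f=\frac{\kappa-2}{\kappa-1},\qquad\cosh\eta=\frac{\kappa}{\kappa-2}\quad(\eta>0).$$

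Note that $\beta f=1-2/\kappa$. Define a quadratic form on $H^3$ by

$$\begin{aligned}\Gamma(X,Y,Z)&=(Y,(1+c)Z-cX-Y)+\tfrac\kappa4\big(\|X\|^2-\|Z\|^2\big)\\&=(Y,X-Y)+\tfrac\kappa4\big(\|X-Y\|^2-\|Z-Y\|^2\big).\end{aligned}\tag{3}$$

**Lemma 2.2.** *Let $T=J^B_\lambda(I-\lambda A)\in\mathcal T_\kappa$, $R=I-(2\lambda/\kappa)A$ and $\mathbf t(u)=(u,Tu,Ru)$. Then:*

(i) *$\Gamma(\mathbf t(u)-\mathbf t(u'))\ge0$ for all $u,u'\in H$;*

(ii) *for each $x\in H$ there is $u\in H$ with $u=x+\beta f(Tu-x)$, or equivalently $x-Tu=\frac\kappa2(u-Tu)$.*

*Proof.* We have $T=J_\lambda^B((1+c)R-cI)$ with $R$ nonexpansive. So both terms in the first line of (3) are nonnegative, which proves (i). For (ii), the operator $y\mapsto A(x+\beta f(y-x))+By$ is maximal monotone. Hence there is $y$ with
$$0\in\tfrac2\kappa(y-x)+\lambda A(x+\beta f(y-x))+\lambda By.$$
Then $u=x+\beta f(y-x)$ satisfies $Tu=y$. ∎

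Consider the ellipse

$$\mathcal E=\{\omega\in\mathbf C\mid(1+c)|\omega|-c\operatorname{Re}\omega<1\}.$$

Its foci are $0$ and $f$, its vertices are $1$ and $-1/(\kappa-1)$, and its eccentricity is $1/\cosh\eta$. Choose $k\in(0,1)$ so that the complete elliptic integrals $K=K(k)$ and $K'=K(\sqrt{1-k^2})$ satisfy $\pi K'/(2K)=\eta$. Put $L=1/(1-k^2)$.

As $k\to1$, we have $K/K'=\frac2\pi\log(4\sqrt L)+o(1)$. As $\kappa\to\infty$, we have $1/\eta=\sqrt\kappa/2+o(1)$. Hence $16Le^{-\pi^2\sqrt\kappa/4}\to1$, and by continuity

$$L\lesssim e^{\pi^2\sqrt\kappa/4}\lesssim L\qquad(\kappa\ge4).\tag{4}$$

We recall Schwarz's mapping of the disc onto an ellipse (see [11]). For $\operatorname{Im}\zeta>0$, let

$$w(\zeta)=\frac f2(1-\cos\xi),\qquad\xi=\frac\pi K\int_0^{\sqrt{\zeta/k}}\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}}.$$

By the Schwarz–Christoffel formula, $\zeta\mapsto\xi$ maps the upper half-plane onto the rectangle $(0,\pi)\times(0,2\eta)$. It sends $0,k,1/k,\infty$ to $0,\pi,\pi+2i\eta,2i\eta$. The inversion $\zeta\mapsto1/\bar\zeta$ therefore corresponds to reflection in the line $\operatorname{Im}\xi=\eta$.

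It follows that $w$ extends by reflection to a conformal mapping of $\mathbf C\setminus[1/k,\infty)$ onto a larger ellipse confocal with $\mathcal E$. This mapping preserves the sign of the imaginary part and takes the unit disc onto $\mathcal E$. Moreover,

$$w(0)=0,\qquad w(k)=f,\qquad w(1/k)=f\cosh^2\eta,\qquad w(\infty)=-f\sinh^2\eta.$$

Write $w(\zeta)=\sum_{j\ge1}w_j\zeta^j$ for $|\zeta|<1/k$. The coefficients $w_j$ are real.

The next lemma is what allows us to treat nonlinear operators.

**Lemma 2.3.** *Let $\tau=\beta|w|$ on the unit circle, and write $1/\tau=\sum_{j\in\mathbf Z}M_j\zeta^j$. Then $M_j=M_{-j}\le0$ for $j\ne0$, and $\sum_jM_jk^{j}=1$ with absolute convergence.*

*Proof.* Let $\psi(\zeta)=(\zeta/w(\zeta))^{1/2}$ be the branch on $\mathbf C\setminus[1/k,\infty)$ which is positive on $(-\infty,1/k)$. The function $M(\zeta)=\beta^{-1}\psi(\zeta)\psi(1/\zeta)$ is holomorphic outside $[0,k]\cup[1/k,\infty)$. It equals $1/\tau$ on the unit circle, satisfies $M(1/\zeta)=M(\zeta)$, and is $O(|\zeta|^{1/2})$ at infinity. It is continuous up to each side of $[1/k,\infty)$, and for $t>1/k$,
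$$\arg M(t+i0)=-\tfrac12\arg w(t+i0)\in[-\pi/2,0].$$
Deforming the contour in Cauchy's formula, we obtain for $j\ge1$
$$M_j=\frac1\pi\int_{1/k}^\infty\operatorname{Im}M(t+i0)\,t^{-j-1}\,dt\le0.$$
Now let $r\uparrow1/k$ in $M(r)=\sum M_jr^j$. By monotone convergence, $\sum M_jk^{-j}$ converges absolutely to $M(1/k)=1/(\beta f\cosh\eta)=1$. ∎

An integral written without a measure is taken over the unit circle with respect to normalized arc length. Let $\nu$ be the Poisson measure at the point $k$, so that
$$\int\varphi\,d\nu=\frac1L\int\frac{\varphi}{|\zeta-k|^2}.$$
On the unit circle, put
$$\Lambda=1+\kappa|1-w|,\qquad\rho=(1+c)\frac w{|w|}-c.$$

**Lemma 2.4.** *On the unit circle,*
$$1-\tau\le|1-\beta w|\le\frac\Lambda\kappa,\qquad|f-w|\le\frac{2\Lambda}\kappa,\qquad\frac1{|w|}\le2\Lambda,\qquad|\rho|\le\Lambda.$$
*Moreover, $\int\Lambda^{14}d\nu\lesssim1$.*

*Proof.* The first two estimates follow from the triangle inequality. We have $1/\kappa\le|w|\le1$, and $|w|<1/2$ implies $2\Lambda>\kappa$. This gives the third. The fourth follows from $\big|w/|w|-1\big|\le2|1-w|$.

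Let $\Psi$ be the harmonic function in $\mathcal E$ with boundary values $(1+\kappa|1-\omega|)^{14}$. Then $\Psi(f)=\int\Lambda^{14}d\nu$. The function $\omega(\xi)=\frac f2(1+\cos\xi)$ maps the strip $|\operatorname{Im}\xi|\le\eta$ onto $\overline{\mathcal E}$ and its boundary onto $\partial\mathcal E$, with $\omega(0)=f$ and $\omega(\pm i\eta)=1$. For real $t$, we have $|\sin(t\pm i\eta)|\le|t|+\sinh\eta$. Also $\kappa\eta^2\le\kappa\sinh^2\eta\le12$. Therefore
$$\kappa\,|1-\omega(\eta t\pm i\eta)|\le6|t|(|t|+1).$$
On the strip, the harmonic function $\operatorname{Re}\cosh(\xi/\eta)$ is at least $(\cos1)\cosh(\operatorname{Re}\xi/\eta)$. Hence $\Psi(\omega(\xi))\lesssim\operatorname{Re}\cosh(\xi/\eta)$ on the boundary of the strip. Since $\Psi$ is bounded, the maximum principle extends this to the whole strip. Take $\xi=0$. ∎

## 3. Strong Convergence Theorems

Let $T\in\mathcal T_\kappa$ and $x\in H$. For a positive integer $n$, put $S_n=\sum_{i=0}^nk^{-2i}$ and define

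$$(5)\qquad\begin{cases}u_0=x,\\[2pt] u_i=x+\beta\displaystyle\sum_{j=1}^iw_jk^j\,(Tu_{i-j}-x)\quad(1\le i\le n),\\[2pt] Vx=x-\dfrac{\kappa}{8S_n}\displaystyle\sum_{i=0}^nk^{-2i}(u_i-Tu_i).\end{cases}$$

This is an $(n+1)$-step rule.

**Theorem 3.1.** *There is an absolute constant $N$ with the following property. Let $\kappa\ge4$, $T\in\mathcal T_\kappa$ and $n=\lceil NL\rceil$. Then the mapping $V$ in (5) satisfies:*

(i) *$(x-Vx,x-z)\ge\|x-Vx\|^2$ for all $x\in H$ and $z\in F(T)$;*

(ii) *for each $x\in H$ there is $u$ with $x-Tu=\frac\kappa2(u-Tu)$ and $\|x-Tu\|\le8\|x-Vx\|$.*

*In particular, $F(V)=F(T)$ and $V$ satisfies (2) with $a=1$.*

*Proof.* Fix $x$, take $u$ from Lemma 2.2 (ii), and put $d=x-Tu$. Let $\varepsilon=k^n$. Then $\varepsilon\le e^{-N/2}$, and we may assume $\varepsilon\le1/2$. Hence $S_n\ge L/(2\varepsilon^2)$.

*Step 1: an energy estimate.* Since $\sum w_jk^j=f$, we have for $0\le i\le n$
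$$u_i-u=\beta\sum_{j=1}^iw_jk^j(Tu_{i-j}-Tu)+\beta\Big(\sum_{j>i}w_jk^j\Big)d.$$
Put $Y_i=k^{-i}(Tu_i-Tu)$ for $0\le i\le n$, and $Y_i=0$ for all other $i\in\mathbf Z$. Put $E_i=\beta k^{-i}\big(\sum_{j>i}w_jk^j\big)d$ for $i\ge0$, and $E_i=0$ for $i<0$. For all $i\in\mathbf Z$, define
$$X_i=\beta\sum_{j\ge1}w_jY_{i-j}+E_i,\qquad Z_i=k^{-i}\big(R(u+k^iX_i)-Ru\big).$$
Then
$$\mathbf t(u_i)-\mathbf t(u)=k^i(X_i,Y_i,Z_i)\qquad(0\le i\le n).\tag{6}$$

Write $\hat X=\sum X_i\zeta^i$, with values in the complexification of $H$, and similarly for the other sequences. We have
$$\hat X=\beta w\hat Y+\hat E,\qquad\hat E=\beta k\,\frac{f-w}{k-\zeta}\,d.$$
These functions are holomorphic in $|\zeta|<1/k$, and $\|Z_i\|\le\|X_i\|$. So all four sequences are square summable. By Lemma 2.4,
$$\int\Lambda^2\|\hat E\|^2\le\frac{4L}{\kappa^2}\|d\|^2\int\Lambda^4d\nu\lesssim\frac L{\kappa^2}\|d\|^2.\tag{7}$$

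Lemma 2.3 gives the identity
$$\int\frac{\|\hat X\|^2}\tau=\sum_{i,j}M_{i-j}(X_i,X_j)=\sum_i\|X_i\|^2+\frac12\sum_{i\ne j}|M_{i-j}|\,k^{-i-j}\|k^iX_i-k^jX_j\|^2,$$
and the same identity holds for $Z$. As $R$ is nonexpansive, $\|k^iZ_i-k^jZ_j\|\le\|k^iX_i-k^jX_j\|$. Therefore
$$\sum_{i=0}^n\big(\|X_i\|^2-\|Z_i\|^2\big)\le\sum_{i\in\mathbf Z}\big(\|X_i\|^2-\|Z_i\|^2\big)\le\int\frac{\|\hat X\|^2-\|\hat Z\|^2}\tau.$$

We combine this with (3) and Parseval's identity, and then substitute $\hat X=\beta w\hat Y+\hat E$. Since $(1+c)\tau-c\beta\operatorname{Re}w=\beta$ on the unit circle, we get
$$\begin{aligned}\sum_{i=0}^n\Gamma(X_i,Y_i,Z_i)&\le\int\Big\{\operatorname{Re}(\hat Y,(1+c)\hat Z-c\hat X-\hat Y)+\frac\kappa{4\tau}\big(\|\hat X\|^2-\|\hat Z\|^2\big)\Big\}\\&=\int\Big\{-\frac\kappa{4\tau}\|\hat Z-\tau\hat Y\|^2-\frac1\kappa\|\hat Y\|^2+\operatorname{Re}(\rho\hat Y,\hat E)+\frac\kappa{4\tau}\|\hat E\|^2\Big\}.\end{aligned}$$
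Here $\operatorname{Re}(\rho\hat Y,\hat E)\le\frac1{2\kappa}\|\hat Y\|^2+\frac\kappa2\Lambda^2\|\hat E\|^2$ and $1\le1/\tau\le3\Lambda$. So (7) yields
$$\sum_{i=0}^n\Gamma(X_i,Y_i,Z_i)+\kappa\int\|\hat Z-\tau\hat Y\|^2+\frac1\kappa\int\|\hat Y\|^2\lesssim\frac L\kappa\|d\|^2.\tag{8}$$
Every term on the left is nonnegative, by (6) and Lemma 2.2 (i).

*Step 2: estimates for the averages.* Let $\Theta=\|\hat Y\|+\kappa\|\hat Z-\tau\hat Y\|+\kappa\|\hat E\|$. By (7) and (8), $\int\Theta^2\lesssim L\|d\|^2$. Let $W$ be any of the sequences $Y$, $\kappa(X-Y)$ and $\kappa(Z-Y)$. Lemma 2.4 gives $\|\hat W\|\le\Lambda\Theta$. Since $\big|\sum_{i=0}^n(\zeta/k)^i\big|\le2/(\varepsilon|\zeta-k|)$ on the unit circle, we have
$$\Big\|\sum_{i=0}^nk^{-i}W_i\Big\|\le\frac2\varepsilon\int\frac{\Lambda\Theta}{|\zeta-k|}\le\frac2\varepsilon\Big(\int\Theta^2\Big)^{1/2}\Big(L\int\Lambda^2d\nu\Big)^{1/2}\lesssim\frac L\varepsilon\|d\|.$$

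Put $\theta_i=k^{-2i}/S_n$ and $\bar{\mathbf t}=\sum_{i=0}^n\theta_i\mathbf t(u_i)$, and write $\bar{\mathbf t}-\mathbf t(u)=(\bar X,\bar Y,\bar Z)$. Dividing the last estimate by $S_n$ and using (6), we obtain
$$\|\bar Y\|+\kappa\|\bar X-\bar Y\|+\kappa\|\bar Z-\bar Y\|\lesssim\varepsilon\|d\|.\tag{9}$$
By (3), (8) and (9),
$$\sum_{i=0}^n\theta_i\Gamma(\mathbf t(u_i)-\mathbf t(u))+|\Gamma(\bar{\mathbf t}-\mathbf t(u))|\lesssim\frac{\varepsilon^2}\kappa\|d\|^2.\tag{10}$$

*Step 3: conclusion.* Let $z\in F(T)$. Because $\Gamma$ is quadratic, the number $\sum\theta_i\Gamma(\mathbf t(u_i)-\mathbf s)-\Gamma(\bar{\mathbf t}-\mathbf s)$ does not depend on $\mathbf s\in H^3$. We compare $\mathbf s=\mathbf t(z)$ with $\mathbf s=\mathbf t(u)$. Lemma 2.2 (i) and (10) then give
$$-\Gamma(\bar{\mathbf t}-\mathbf t(z))\lesssim\varepsilon^2\|d\|^2/\kappa.$$
Put $\bar y=\sum\theta_iTu_i$ and $h=\frac\kappa2\sum\theta_i(u_i-Tu_i)=4(x-Vx)$. By the second line of (3),
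$$-(h,\bar y-z)-\tfrac12\|h\|^2\lesssim\varepsilon^2\|d\|^2.$$
Further, $h-d=\frac\kappa2(\bar X-\bar Y)$ and $x-\bar y=d-\bar Y$. So (9) provides an absolute constant $\gamma$ such that
$$\|h-d\|\le\gamma\varepsilon\|d\|,\qquad(h,x-z)\ge\tfrac12\|h\|^2-\gamma\varepsilon\|d\|^2.$$
Choose $N$ so large that $\gamma\varepsilon\le1/16$. Then $\|d\|\le2\|h\|$ and $(h,x-z)\ge\frac14\|h\|^2$. These are (ii) and (i), respectively.

If $Vx=x$, then (ii) gives $x=Tu=u$. If $x\in F(T)$, then (i) with $z=x$ gives $Vx=x$. Finally, (i) is (2) with $a=1$. ∎

We can now remove the upper bound on the step sizes in [13, Theorem 3.6].

**Theorem 3.2.** *Let $A:H\to H$ be $\alpha$-inverse-strongly-monotone and let $B$ be maximal monotone, with $(A+B)^{-1}0\ne\emptyset$. Let $\{\lambda_n\}\subset(0,\infty)$ satisfy $\sum\lambda_n^2=\infty$. Let $T_n$ be the mapping $V$ of Theorem 3.1 for $T=J^B_{\lambda_n}(I-\lambda_nA)$ and $\kappa=\max\{4,\lambda_n/\alpha\}$. Then the sequence (1), with $C=H$ and $a_n=0$, converges strongly to $P_{(A+B)^{-1}0}(x_0)$.*

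*Proof.* By Theorem 3.1 (i), Lemma 2.1 applies with $F=(A+B)^{-1}0$. Put $\delta_n=\|x_n-y_n\|$. Since $\sum\delta_n^2<\infty=\sum\lambda_n^2$, we have $\delta_n/\lambda_n\to0$ along a subsequence.

Theorem 3.1 (ii) gives points $v_n$ and $p_n=J^B_{\lambda_n}(v_n-\lambda_nAv_n)$ with $\|x_n-p_n\|\le8\delta_n$ and $\|v_n-p_n\|\le4\delta_n$. The vector
$$\frac{v_n-p_n}{\lambda_n}-Av_n+Ap_n\in(A+B)p_n$$
has norm at most $4\delta_n(1/\lambda_n+1/\alpha)$. So every weak cluster point of the corresponding subsequence of $\{x_n\}$ is a zero of $A+B$. Lemma 2.1 completes the proof. ∎

In the setting of [13, Theorem 3.7], a much shorter rule is available. Recall that $VI(C,A)=\{z\in C\mid(Az,q-z)\ge0\text{ for all }q\in C\}$.

**Theorem 3.3.** *Let $A:C\to H$ be $\alpha$-inverse-strongly-monotone with $VI(C,A)\ne\emptyset$. Let $\kappa=\lambda/\alpha\ge4$ and $T=P_C(I-\lambda A)$. There is a mapping $V:C\to H$, each value of which is computed from $\lceil\kappa^2\log(3\kappa^3)\rceil+2$ evaluations of $T$, such that the sequence (1) with $T_n=V$ and $a_n=0$ converges strongly to $P_{VI(C,A)}(x_0)$.*

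*Proof.* Fix $x\in C$ and let $\vartheta=1-2/\kappa$. For $p\in C$, put
$$Gp=(1-\vartheta)(p-x)+\lambda A((1-\vartheta)x+\vartheta p),\qquad Up=P_C(p-Gp)=T((1-\vartheta)x+\vartheta p).$$
The operator $G$ is $(2/\kappa)$-strongly monotone. It is also a convex combination of the $(1/\kappa)$-inverse-strongly-monotone operators $p\mapsto p-x$ and $p\mapsto\vartheta^{-1}\lambda A((1-\vartheta)x+\vartheta p)$, so it has this property too. We use Fukushima's gap function [7]
$$\Phi(p)=\max_{q\in C}\big\{(Gp,p-q)-\tfrac12\|p-q\|^2\big\}.$$
The maximum is attained at $q=Up$, and $\Phi(p)\ge\frac12\|p-Up\|^2$.

Let $e=p-Up$, $p'=p-e/\kappa$ and $\Delta=Gp'-Gp$. For $q\in C$ and $h=Up-q$, we have $(Gp,h)\le(e,h)$ and $p'-q=\beta e+h$. Hence
$$\begin{aligned}(Gp',p'-q)-\tfrac12\|p'-q\|^2&\le\beta(Gp+\Delta,e)-\tfrac{\beta^2}2\|e\|^2+(e/\kappa+\Delta,h)-\tfrac12\|h\|^2\\&\le\beta\Phi(p)+\tfrac1{2\kappa}\|e\|^2+(\Delta,e)+\tfrac12\|\Delta\|^2.\end{aligned}$$
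The two properties of $G$ give $-(\Delta,e)\ge\max\{\|\Delta\|^2,2\|e\|^2/\kappa^2\}$. Thus $\Phi(p')\le(1-2/\kappa^2)\Phi(p)$.

Start from $p_0=Tx=P_C(x-Gx)$. Since $(x-Gx-p_0,p_0-q)\ge0$ for $q\in C$, we have
$$2\Phi(p_0)\le\|(I-G)x-(I-G)p_0\|^2\le\kappa^2\|x-Tx\|^2.$$
Apply the step $p\mapsto p'$ exactly $\lceil\kappa^2\log(3\kappa^3)\rceil$ times, and call the result $p$. Then $e=p-Up$ satisfies $\|e\|\le\|x-Tx\|/(3\kappa^2)$. Define
$$u=(1-\vartheta)x+\vartheta p,\qquad g=u-Tu,\qquad Vx=x-\tfrac\kappa8g.$$

We have $x-u=c(g-e)$, and $I-T$ is $\kappa$-Lipschitz. So $\|x-Tx\|\le\frac{\kappa^2}2(\|g\|+\|e\|)$. It follows that $\|e\|\le\|g\|/5$ and $\|x-Tx\|\le5\kappa\|x-Vx\|$. For $z\in VI(C,A)$, [13, Lemma 2.3] gives $(g,u-z)\ge(1-\kappa/4)\|g\|^2$. Therefore
$$(g,x-z)\ge\tfrac\kappa4\|g\|^2-c\|g\|\|e\|\ge\tfrac\kappa8\|g\|^2.$$

Thus Lemma 2.1 applies, and $x_n-Tx_n\to0$. For $q\in C$,
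$$(Aq,q-Tx_n)\ge\big(ATx_n-Ax_n+\lambda^{-1}(x_n-Tx_n),\,q-Tx_n\big)\to0.$$
By Minty's lemma, every weak cluster point of $\{x_n\}$ lies in $VI(C,A)$. The conclusion follows from Lemma 2.1. ∎

## 4. Lower Bounds

Let
$$\Omega=\{re^{i\varphi}\mid0\le r\le1+c-c\cos\varphi\},\qquad D=\{t\in\mathbf C\mid|t+c|\le1+c\}.$$
A nonzero number $\mu$ lies in $\Omega$ exactly when $1/\mu\notin\mathcal E$. The disc $D$ contains the closed unit disc, and $\max_{t\in D}\operatorname{Re}(t\omega)=(1+c)|\omega|-c\operatorname{Re}\omega$. Hence
$$\Omega=\{bt\mid\operatorname{Re}(1/b)=1,\ t\in D\}.\tag{11}$$
Indeed, the formula for the maximum gives the inclusion $\supset$. Conversely, the boundary points of $\Omega$ are the numbers $1/w(\zeta)$ with $|\zeta|=1$. We have $1/w=b\bar\rho$, where $\bar\rho\in D$ and $1/b=\bar\rho w$ has real part $1$. The remaining points of $\Omega$ are obtained by multiplying $\bar\rho$ by numbers in $[0,1]$.

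The next theorem shows that too short a rule cannot even find a direction making an acute angle with the direction to the solution.

**Theorem 4.1.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $H$ be infinite-dimensional, $\kappa\ge4$ and $m<\gamma_0L$. For every $m$-step rule and every $x\in H$, there is an affine mapping $T\in\mathcal T_\kappa$ with a unique fixed point $z$ such that*
$$\|x-z\|=1\qquad\text{and}\qquad(x-V_Tx,x-z)=0.$$
*In particular, $\|V_Tx-z\|\ge\|x-z\|$.*

*Proof.* Put $s=\sqrt f$, so that $1/(2\kappa)\le1-s\le1/\kappa$.

*Step 1.* Let $p$ be a real polynomial of degree at most $m$ such that $p(1)=0$ and $\operatorname{Re}p>0$ on $s\Omega$. We show that $L\lesssim m$.

The polynomial $q(v)=v-\frac c2(1-v)^2$ satisfies $q(e^{i\varphi})=(1+c-c\cos\varphi)e^{i\varphi}$. By the argument principle, it maps the unit disc conformally onto the interior of $\Omega$. Thus $v\mapsto p(sq(v))$ has positive real part on the unit disc. Its value at $\beta$ is real, and we normalize this value to be $1$.

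Fix $\zeta$ on the unit circle, and let $v$ be the point of the unit disc with $q(v)=s/w(\zeta)$. We have $q(v)-1=(v-1)\big(1+\frac c2(1-v)\big)$, and the last factor has modulus at least $1$. So Lemma 2.4 gives
$$|1-v|\le\frac{|1-w|}{|w|}+1-s\le\frac{2\Lambda^2}\kappa.$$

Write $1/w=b\bar\rho$ as above. Then $|b|\ge1/\Lambda$. The set $bD\subset\Omega$ is convex and contains both $1/w$ and the disc of radius $|b|$ about $0$. Hence the distance from $q(v)$ to $\partial\Omega$ is at least $(1-s)|b|\ge1/(2\kappa\Lambda)$. On a shortest segment from $v$ to the unit circle, we have $|q'|\le1+2c|1-v|\le3\Lambda^2$. Therefore
$$1-|v|\ge\frac1{6\kappa\Lambda^3}.$$

By Harnack's inequality, the values at $v$ and $\beta$ of a positive harmonic function on the unit disc differ by a factor of at most
$$\frac{4|1-\beta v|^2}{(1-\beta^2)(1-|v|^2)}\le216\Lambda^7.$$
We apply this to the real parts of $p(sq(\cdot))$ and of its reciprocal. For $\Pi(\zeta)=p(f/w(\zeta))=p(sq(v))$, we obtain
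$$\operatorname{Re}\Pi\ge(216\Lambda^7)^{-1},\qquad|\Pi|\le216\Lambda^7\qquad(|\zeta|=1).\tag{12}$$

The only zero of $w$ is the simple zero at $0$. So $\zeta^m\Pi(\zeta)$ is holomorphic on a neighborhood of the closed unit disc. It vanishes at $k$, because $w(k)=f$ and $p(1)=0$. Thus $\int\zeta^m\Pi\,d\nu=0$. Since $\int|1-\zeta^m|^2d\nu=2(1-k^m)\le2m/L$, we get
$$\int\operatorname{Re}\Pi\,d\nu=\operatorname{Re}\int(1-\zeta^m)\Pi\,d\nu\le\Big(\frac{2m}L\Big)^{1/2}\Big(\int|\Pi|^2d\nu\Big)^{1/2}.$$
By (12), Lemma 2.4 and Jensen's inequality, the left side is bounded below, and the last integral is bounded above, by positive absolute constants. Hence $m\ge\gamma_0L$ for an absolute constant $\gamma_0>0$.

*Step 2.* Now let $m<\gamma_0L$. By Step 1 and the separation theorem, the convex hull of the compact set
$$\big\{\big(\operatorname{Re}\,\mu^j(1-\mu)\big)_{0\le j<m}\ \big|\ \mu\in s\Omega\big\}\subset\mathbf R^m$$
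contains $0$. So there are $\mu_1,\dots,\mu_l\in s\Omega$ and $\sigma_1,\dots,\sigma_l>0$ with $\sum\sigma_i=1$ such that
$$\sum_i\sigma_i\operatorname{Re}\,\mu_i^j(1-\mu_i)=0\qquad(0\le j<m).\tag{13}$$
None of the $\mu_i$ equals $1$, since $1\notin s\Omega$.

By (11), we can write $\mu_i=sb_it_i$ with $\operatorname{Re}(1/b_i)=1$ and $t_i\in D$. Identify $H$ with $\mathbf C^l\oplus H_1$, where $\mathbf C^l$ is regarded as a real Hilbert space and $H_1$ is infinite-dimensional. Define
$$A_0=\operatorname{diag}(1-t_i)\oplus I,\qquad B_0=\operatorname{diag}\Big(\frac1{sb_i}-1\Big)\oplus I.$$
The operator $I-(2/\kappa)A_0$ is nonexpansive, and $B_0$ is bounded and monotone. Also
$$G=(I+B_0)^{-1}(I-A_0)=\operatorname{diag}(\mu_i)\oplus0.$$

Let $z_*=(\sqrt{\sigma_1},\dots,\sqrt{\sigma_l})\oplus0$ and $e=(I-G)z_*$. The mapping $T_*u=Gu+e$ is the forward-backward mapping of $A_0(\cdot-z_*)$ and $B_0(\cdot-z_*)$ with $\lambda=1$. So $T_*\in\mathcal T_\kappa$, and its only fixed point is the unit vector $z_*$.

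Let $K_i=\operatorname{span}\{G^je\mid0\le j<i\}$, with $K_0=\{0\}$. Then $T_*(K_i\oplus H_1)\subset K_{i+1}$. By (13), $z_*$ is orthogonal to $K_m\oplus H_1$.

*Step 3.* The class $\mathcal T_\kappa$ is invariant under conjugation by translations and by orthogonal operators. In particular, we may assume $x=0$. We construct orthogonal operators $U_0,\dots,U_m$ such that the points which the rule produces for $U_j^{-1}T_*U_j$ satisfy
$$U_ju_i\in K_i\oplus H_1\qquad(0\le i\le j).\tag{14}$$

Put $U_{-1}=I$, and suppose that $U_{j-1}$ has been constructed. Let $u_0,\dots,u_j$ be the points produced for $U_{j-1}^{-1}T_*U_{j-1}$. The subspace
$$H'=K_j+\operatorname{span}\{U_{j-1}u_i\mid i<j\}$$
is finite-dimensional and contained in $K_j\oplus H_1$. Choose an orthogonal operator $O$ which fixes $H'$ pointwise and sends the component of $U_{j-1}u_j$ orthogonal to $H'$ into $H_1\cap(H')^\perp$. Put $U_j=OU_{j-1}$.

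For $i<j$, both $U_{j-1}u_i$ and $T_*U_{j-1}u_i$ lie in $H'$. So the mappings $U_j^{-1}T_*U_j$ and $U_{j-1}^{-1}T_*U_{j-1}$ agree at $u_0,\dots,u_{j-1}$. The rule therefore produces the same points $u_0,\dots,u_j$ for both mappings, and (14) holds.

Finally, let $T=U_m^{-1}T_*U_m$ and $z=U_m^{-1}z_*$. By (14), $(V_T0,z)=(U_mu_m,z_*)=0$. ∎

Combining the two bounds, we obtain the result announced in the introduction.

**Theorem 4.2.** *Let $H$ be infinite-dimensional. There are absolute constants $\gamma_1,\gamma_2>0$ such that, for every $\kappa\ge4$,*
$$\gamma_1\exp\Big(\frac{\pi^2}4\sqrt\kappa\Big)\le m(\kappa)\le\gamma_2\exp\Big(\frac{\pi^2}4\sqrt\kappa\Big).$$

*Proof.* Theorem 3.1 gives $m(\kappa)\le\lceil NL\rceil+1$. Inequality (2) is equivalent to
$$2(x-Vx,x-z)\ge(1+a)\|x-Vx\|^2.$$
So an admissible rule satisfies $(x-V_Tx,x-z)>0$ whenever $x\notin F(T)$ and $z\in F(T)$. By Theorem 4.1, $m(\kappa)\ge\gamma_0L$. The assertion now follows from (4). ∎
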